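\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\def\mb{\mathbf}
\def\ol{\overline}

\begin{document}
\title{Log-Quantized Gradient Tracking over Dynamic Networks:
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient tracking lets a network of agents minimize a sum of private costs.
Doostmohammadian and Pequito state that it converges exactly over switching
weight-balanced digraphs when the exchanged data are logarithmically quantized.
We show that this theorem is false as stated: two agents with the same quadratic
cost violate it for every quantization level and every step-size. We then prove
its full conclusion, under the same assumptions on the costs and the network,
after two corrections. The trackers must be initialized consistently, and the
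grid that quantizes the states must slide at a common nonzero speed, however
small. The proof is elementary and uses neither eigenvalues nor matrix
perturbation theory. For the original fixed grid, a strongly convex objective,
and fine quantization, the same argument gives an error bound of optimal order.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{gents} that solve an optimization problem over a digital network
must round the data they exchange. A logarithmic quantizer is attractive for this
purpose because its error is proportional to its input. Doostmohammadian and
Pequito~\cite{dp} insert such a quantizer into continuous-time gradient tracking
(see~\cite{quli,diging} for the unquantized discrete-time method). Their main
result~\cite[Theorem~1]{dp} asserts exact convergence over switching
weight-balanced networks, for every quantization level $0<\rho<2$ and all small
step-sizes. A similar assertion is made in~\cite[Theorem~2]{logscale}.

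The difficulty is that the quantization error vanishes near the origin, and the
optimizer need not lie there. It is known that consensus with a fixed quantizer
on the states generally reaches agreement only up to a quantization
cell~\cite{ceragioli,frasca,wei}. In later work on a different algorithm, for
resource allocation, the authors of~\cite{dp} likewise obtain convergence up to a
residual~\cite{dp26}. Exactness can be recovered by encoders with
memory~\cite{carli,xiong}.

We use a memoryless remedy, the classical idea of smoothing a nonlinearity by a
periodic dither~\cite{zames,iannelli}; random dither is used for consensus
in~\cite{aysal,kar}. Two further ingredients are borrowed. Partial sums of sorted
states are used for linear consensus by Hendrickx and Tsitsiklis~\cite{ht}. Adding
them gives the Gini mean difference, which also serves as a Lyapunov function in
opinion dynamics~\cite{caoreed}. Finally, the small-gain view of gradient
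tracking comes from~\cite{diging}.

This note contributes the following.
\textbf{1.}~We disprove \cite[Theorem~1]{dp}, so no proof of the original
statement, simple or otherwise, can be given (Theorem~\ref{thm_false}).
\textbf{2.}~We give a short proof of its conclusion for a sliding grid. It covers
all $0<\rho<2$, arbitrary switching, non-convex local costs, and objectives that
are not strongly convex, and the dither need not be fast (Theorem~\ref{thm_main}).
\textbf{3.}~We bound the error of the unmodified dynamics under two extra
hypotheses and show that neither can be dropped (Theorem~\ref{thm_fixed}).

\section{Problem Formulation and Assumptions}
Each of $n\ge2$ agents holds a state $\mb x_i\in\mathbb R^m$ and a cost $f_i$.
Together they solve
\begin{equation}\label{eq_prob}
\min_{\mb x}\ \sum_{i=1}^n f_i(\mb x_i)\quad\text{subject to}\quad
\mb x_1=\dots=\mb x_n.
\end{equation}
Put $f=\frac1n\sum_i f_i$. For a stacked vector $\mb z=[\mb z_1;\dots;\mb z_n]$,
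write $\ol{\mb z}=\frac1n\sum_i\mb z_i$. The norm $\|\cdot\|$ is Euclidean.

\begin{ass}\label{ass_cost}
Each $f_i$ is $C^2$ with $\nabla^2f_i\preceq\gamma I_m$. Moreover,
$\nabla^2f\succ0$, and $f$ has a minimizer $\ol{\mb x}^*$.\hfill$\circ$
\end{ass}

The solution of~\eqref{eq_prob} is then $\mb x^*=\mb 1_n\otimes\ol{\mb x}^*$.
Since $\nabla^2f_i\succ-\sum_{j\ne i}\nabla^2f_j$, we also have
$\|\nabla^2f_i\|\le n\gamma$.

\begin{ass}\label{ass_net}
A measurable signal $\theta(t)$ switches among finitely many connected digraphs
on the $n$ agents. Their weights $w_{ij}^\theta\ge0$ are balanced:
$\sum_jw_{ij}^\theta=\sum_jw_{ji}^\theta$ for all $i$.\hfill$\circ$
\end{ass}

These ask no more than~\cite{dp}, where the existence of $\mb x^*$ is presupposed
and nonnegativity of the weights is implicit in the Laplacian properties used.
The Laplacian acts on stacked vectors by
$(\ol W_\theta\mb z)_i=\sum_jw_{ij}^\theta(\mb z_j-\mb z_i)$.

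\underline{\textbf{Problem 1}} Under Assumptions~\ref{ass_cost}--\ref{ass_net},
drive every agent to $\ol{\mb x}^*$ when neighbors exchange only log-quantized
values of their current variables.

\section{Log-Quantized Gradient Tracking with Fixed and Sliding Grids}

\subsection{The Distributed Dynamics}
Fix $0<\rho<2$. With $[\cdot]$ denoting the nearest integer, let
\[
q(z)=\operatorname{sgn}(z)\exp\Big(\rho\Big[\frac{\log|z|}{\rho}\Big]\Big),
\qquad q(0)=0.
\]
For a speed $\omega\ge0$, define the \emph{sliding} quantizer
\[
q_t(z)=e^{-\omega t}q(e^{\omega t}z).
\]
This is $q$ with its grid shifted by $\omega t$ on the logarithmic scale. Both
maps are nondecreasing in $z$, and both multiply $z$ by a factor in
$[e^{-\rho/2},e^{\rho/2}]$. Applying them entrywise, consider
\begin{align}
\dot{\mb x}&=\ol W_\theta\mb p-\alpha\mb y, & \mb p&=q_t(\mb x),\label{eq_x}\\
\dot{\mb y}&=\ol W_\theta\mb r+H\dot{\mb x}, & \mb r&=q(\mb y),\label{eq_y}
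\end{align}
where $\alpha>0$ and $H=\operatorname{diag}[\nabla^2f_i(\mb x_i)]$.
\emph{The case $\omega=0$ is exactly the dynamics of~\cite{dp}.} For $\omega>0$
each transmitted entry is still a sign and an integer, but the agents need a
common clock.

Solutions are locally absolutely continuous and satisfy
\eqref{eq_x}--\eqref{eq_y} almost everywhere, with $\mb p,\mb r$ measurable. At a
jump of a quantizer, its output may take any value between the one-sided limits.
This includes Carath\'eodory, Filippov, and Krasovskii solutions. The resulting
right-hand side has nonempty compact convex values, is measurable in $t$ and upper
semicontinuous in the state, and grows linearly. Hence solutions exist from every
initial state and extend to $[0,\infty)$~\cite{filippov}. Differential
inequalities below hold almost everywhere.

By balance, the blocks of $\ol W_\theta\mb z$ sum to zero. Therefore
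$\sum_i(\mb y_i-\nabla f_i(\mb x_i))$ is constant in time. It vanishes at
$[\mb x^*;\mb 0]$, so convergence to that point \emph{requires}
\begin{equation}\label{eq_init}
\sum_{i=1}^n\mb y_i(0)=\sum_{i=1}^n\nabla f_i(\mb x_i(0)).
\end{equation}
The usual choice $\mb y_i(0)=\nabla f_i(\mb x_i(0))$ satisfies~\eqref{eq_init}.
The choice $\mb y(0)=\mb 0$ of~\cite{dp} generally does not.

\subsection{Failure of Exact Convergence on the Fixed Grid}
Theorem~1 of~\cite{dp} asserts that, for $\omega=0$ and small $\alpha$, the
dynamics converges to $[\mb x^*;\mb 0]$. This fails even
when~\eqref{eq_init} holds.

\begin{theorem}\label{thm_false}
Let $\omega=0$, $n=2$, $m=1$, $w_{12}=w_{21}=1$, and
$f_1(z)=f_2(z)=\frac12(z-1)^2$, so that $\mb x^*=[1;1]$. Take any $0<\rho<2$ and
$\alpha>0$, and put $h=1-e^{-\rho/2}$.
\begin{enumerate}
\item[(i)] For $0<s<h$, the point $\mb x=[1+s;1-s]$, $\mb y=\mb 0$ is an
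equilibrium and satisfies~\eqref{eq_init}.
\item[(ii)] If $x_1(0)>1>x_2(0)$, $\|\mb x(0)-\mb x^*\|<h/2$, and
$y_i(0)=f_i'(x_i(0))$, then every solution satisfies
$\inf_t\|\mb x(t)-\mb x^*\|>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $q=1$ on $(1-h,1+h)$. While both states lie in this interval,
$\dot{\mb x}=-\alpha\mb y$ and $\dot{\mb y}=\ol W\mb r-\alpha\mb y$. This gives
(i), where the two gradients are $s$ and $-s$. It also gives
\[
\tfrac12\tfrac{d}{dt}\|\mb y\|^2=-(y_1-y_2)(r_1-r_2)-\alpha\|\mb y\|^2.
\]
Since $q$ is nondecreasing, $\frac{d}{dt}\|\mb y\|\le-\|\dot{\mb x}\|$. In (ii)
this inequality is strict on an initial time interval, on which $y_1>0>y_2$. So,
for some $\eta>0$, the path of $\mb x$ up to its first exit from $(1-h,1+h)^2$ has
length at most $\|\mb y(0)\|-\eta=\|\mb x(0)-\mb x^*\|-\eta$. Thus no exit occurs,
and $\|\mb x(t)-\mb x^*\|\ge\eta$ for all $t$.
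\end{proof}

The point in (i) is also an equilibrium of the matrix form~\cite[(7)--(8)]{dp},
because $\ol Wq(\mb x)=\mb 0$ and $\mb y=\mb 0$. Its distance to
$[\mb x^*;\mb 0]$ is positive and constant, so the Lyapunov
inequality~\cite[(23)]{dp} fails there.

\subsection{Convergence on the Sliding Grid}
We measure disagreement by the seminorm
\[
S(\mb z)=\sum_{i<j}\|\mb z_i-\mb z_j\|_1 .
\]
To treat both grids at once, set
\[
(T,\delta)=\begin{cases}(\rho/\omega,\ 0),&\omega>0,\\
(1,\ e^{\rho/2}-1),&\omega=0.\end{cases}
\]
The letters $c,C$ denote positive constants that may change from line to line and
depend only on $n,m,\gamma,T$, and the weights. For example,
$\|\mb z-\mb 1_n\otimes\ol{\mb z}\|+\|\ol W_\theta\mb z\|\le CS(\mb z)$ and
$S(\mb z)\le C\|\mb z\|$.

The first lemma says that disagreement among the messages reduces disagreement
among the states.

\begin{lem}\label{lem_sort}
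Let $\dot{\mb z}=\ol W_\theta\mb p+\mb u$. Suppose that, in each of the $m$
coordinates, $z_i>z_j$ implies $p_i\ge p_j$. Then
\[
\tfrac{d}{dt}S(\mb z)\le-cS(\mb p)+S(\mb u).
\]
\end{lem}
\begin{proof}
As $S$ is a sum over coordinates, we may take $m=1$. Fix a time at which $\mb z$
and $S(\mb z)$ are differentiable. Label the agents so that $z_1\ge\dots\ge z_n$
and $p_1\ge\dots\ge p_n$ at that time. The linear form
\[
\ell(\mb v)=\sum_{i<j}(v_i-v_j)=2\sum_{k=1}^{n-1}\sum_{i\le k}(v_i-\ol v)
\]
is at most $S$ everywhere and equals $S$ at the current $\mb z$. Hence
$\frac{d}{dt}S(\mb z)=\ell(\dot{\mb z})\le\ell(\ol W_\theta\mb p)+S(\mb u)$.

By balance, the edges between $\{1,\dots,k\}$ and its complement have the same
total weight $\sigma_k$ in each direction. By connectivity,
$\sigma_k\ge\underline w$, the least positive weight in any of the graphs. Thus
\begin{align*}
\sum_{i\le k}(\ol W_\theta\mb p)_i
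&=\sum_{i\le k<j}(w_{ij}^\theta p_j-w_{ji}^\theta p_i)\\
&\le\sigma_k(p_{k+1}-p_k)\le\underline w\,(p_{k+1}-p_k).
\end{align*}
Since $\ol W_\theta\mb p$ has mean zero, summing over $k$ gives
$\ell(\ol W_\theta\mb p)\le-2\underline w(p_1-p_n)\le-cS(\mb p)$.
\end{proof}

The second lemma says that, when the grid slides, disagreement cannot stay hidden
in a cell for a whole period.

\begin{lem}\label{lem_avg}
Along~\eqref{eq_x}, on every closed interval $I$ of length $T$,
\[
\max_IS(\mb x)\le C\int_I\big(S(\mb p)+\|\dot{\mb x}\|+\delta\|\mb x\|\big)\,dt.
\]
\end{lem}
\begin{proof}
Let $\omega>0$. For a constant $z\ne0$ we have $q_t(z)=ze^{\rho([s]-s)}$, where
$s=(\log|z|+\omega t)/\rho$ sweeps an interval of length one as $t$ sweeps $I$.
So, for every constant $z$,
\[
\frac1T\int_Iq_t(z)\,dt=az,\qquad a:=\int_{-1/2}^{1/2}e^{\rho u}\,du\ge1,
\]
and $z$ is a jump point of $q_t$ for only finitely many $t\in I$. Now let $z(t)$
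be an entry of $\mb x$ and $p(t)$ the matching entry of $\mb p$. By monotonicity,
$q_t(\min_Iz)\le p(t)\le q_t(\max_Iz)$ almost everywhere. Thus
$\frac1{aT}\int_Ip$ lies between $\min_Iz$ and $\max_Iz$, and
\begin{equation}\label{eq_mean}
\Big|z(t)-\frac1{aT}\int_Ip\Big|\le\int_I\big(|\dot z|+\delta|z|\big),
\qquad t\in I.
\end{equation}
For $\omega=0$, \eqref{eq_mean} holds with $a=T=1$ because $|p-z|\le\delta|z|$.
The lemma follows from~\eqref{eq_mean} and the triangle inequality for $S$.
\end{proof}

We can now prove the corrected form of~\cite[Theorem~1]{dp}, which solves
\textbf{Problem~1}.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{ass_cost}--\ref{ass_net} hold, $0<\rho<2$, and $\omega>0$.
There is $\ol\alpha>0$, depending only on $n,m,\gamma,\rho/\omega$, and the
weights, such that for $0<\alpha\le\ol\alpha$ and every switching signal, every
solution of \eqref{eq_x}--\eqref{eq_y} satisfying~\eqref{eq_init} converges to
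$[\mb x^*;\mb 0]$.
\end{theorem}
\begin{proof}
Let $0<\varepsilon\le1$ be small and let $\alpha\le\ol\alpha:=\varepsilon^2$. The
constants $c,C$ do not depend on $\varepsilon$. Steps~I and~II also hold for
$\omega=0$, provided $\delta\le\varepsilon$, and we write them in that generality.
Put $g=\|\nabla f(\ol{\mb x})\|$ and
\[
V=S(\mb x)+\varepsilon S(\mb y),\qquad D=S(\mb p)+\varepsilon\|\mb y\|.
\]
By~\eqref{eq_init}, $\ol{\mb y}=\frac1n\sum_i\nabla f_i(\mb x_i)$ at all times.
Since the gradients are Lipschitz,
\begin{equation}\label{eq_bar}
\dot{\ol{\mb x}}=-\alpha\ol{\mb y},\qquad
\|\ol{\mb y}-\nabla f(\ol{\mb x})\|\le CV.
\end{equation}
Also $\alpha\|\mb y\|\le\varepsilon D$ and $\|\mb r\|\le e\|\mb y\|$, so
\eqref{eq_x}--\eqref{eq_y} give
\begin{equation}\label{eq_speed}
\|\dot{\mb x}\|+\varepsilon\|\dot{\mb y}\|\le CD.
\end{equation}

\textbf{Step I (dissipation):}
Consider one coordinate of the trackers. If its $n$ values are all nonnegative or
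all nonpositive, then $|y_i|\le n|\ol y|$. Otherwise, each $y_i\neq0$ has some
$y_j$ of the opposite sign, and $|y_i|\le e|r_i|\le e|r_i-r_j|$. Hence
$\|\mb y\|\le C(S(\mb r)+\|\ol{\mb y}\|)$. With this bound and~\eqref{eq_speed},
Lemma~\ref{lem_sort} yields
\begin{align*}
\tfrac{d}{dt}S(\mb x)&\le-cS(\mb p)+C\varepsilon D,\\
\tfrac{d}{dt}S(\mb y)&\le-c\|\mb y\|+C\|\ol{\mb y}\|+CD.
\end{align*}
Add $\varepsilon$ times the second line to the first. For small $\varepsilon$,
the terms $C\varepsilon D$ are absorbed, and~\eqref{eq_bar} gives
\begin{equation}\label{eq_diss}
\dot V\le-cD+C\varepsilon(g+V).
\end{equation}

\textbf{Step II (one period):}
Let $I_k=[kT,(k+1)T]$, $V_k=V(kT)$, and $M_k=\max_{I_k}V$. We have
$\max_{I_k}\|\mb y\|\le\int_{I_k}(\|\mb y\|/T+\|\dot{\mb y}\|)$. Together with
Lemma~\ref{lem_avg} and~\eqref{eq_speed}, this shows that
\[
M_k\le C\int_{I_k}(D+\delta\|\mb x\|)
\le C\int_{I_k}(D+\varepsilon V+\delta\|\ol{\mb x}\|).
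\]
Integrate~\eqref{eq_diss} over $I_k$ and insert this lower bound on
$\int_{I_k}D$. For small $\varepsilon$, the terms
$\varepsilon\int_{I_k}V\le\varepsilon TM_k$ are absorbed, leaving
\begin{equation}\label{eq_key}
V_{k+1}+cM_k\le V_k+Cb_k,\quad
b_k:=\int_{I_k}(\varepsilon g+\delta\|\ol{\mb x}\|).
\end{equation}

\textbf{Step III (descent):}
Now $\delta=0$, so $b_k^2\le T\varepsilon^2\int_{I_k}g^2$. Square~\eqref{eq_key},
and use $V_k\le M_k$ and Young's inequality on the cross term $V_kb_k$. This gives
$V_{k+1}^2+cM_k^2\le V_k^2+Cb_k^2$, which telescopes to
\begin{equation}\label{eq_gain1}
\sum_{k<N}M_k^2\le CV_0^2+C\varepsilon^2\int_0^{NT}g^2.
\end{equation}
By~\eqref{eq_bar},
$\frac{d}{dt}f(\ol{\mb x})\le-\alpha g^2+C\alpha gV\le-\frac\alpha2g^2+C\alpha V^2$.
Hence
\begin{equation}\label{eq_gain2}
\int_0^{NT}g^2\le\frac2\alpha\big(f(\ol{\mb x}(0))-f(\ol{\mb x}^*)\big)
+C\sum_{k<N}M_k^2.
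\end{equation}
For small $\varepsilon$, \eqref{eq_gain1}--\eqref{eq_gain2} bound both left-hand
sides uniformly in $N$. Thus $V\to0$ and $V,g\in L^2[0,\infty)$.
By~\eqref{eq_bar}, $|\dot g|\le C(g+V)$. So $g^2$ and its derivative are
integrable, and $g\to0$.

By convexity, $\|\ol{\mb x}-\ol{\mb x}^*\|\ge\eta>0$ forces
\[
g\ge\frac{f(\ol{\mb x})-f(\ol{\mb x}^*)}{\|\ol{\mb x}-\ol{\mb x}^*\|}
\ge\min_{\|\mb v\|=\eta}\frac{f(\ol{\mb x}^*+\mb v)-f(\ol{\mb x}^*)}{\eta}>0.
\]
Therefore $\ol{\mb x}\to\ol{\mb x}^*$. Finally, $\ol{\mb y}\to\mb 0$
by~\eqref{eq_bar}, and $V\to0$ gives $\mb x\to\mb x^*$ and $\mb y\to\mb 0$.
\end{proof}

The tracker equation~\eqref{eq_y} is unchanged from~\cite{dp}. A fixed grid is
harmless there because the target value of $\mb y$ is zero.

\subsection{What Remains True on the Fixed Grid}

\begin{theorem}\label{thm_fixed}
Let Assumptions~\ref{ass_cost}--\ref{ass_net} hold, $\omega=0$, and
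$\nabla^2f\succeq\mu I_m$ with $\mu>0$. There are $\varepsilon,K>0$, depending
only on $n,m,\gamma,\mu$, and the weights, such that for $0<\rho\le\varepsilon$
and $0<\alpha\le\varepsilon^2$, every solution satisfying~\eqref{eq_init} obeys
\[
\limsup_{t\to\infty}\big(\|\mb x-\mb x^*\|+\|\mb y\|\big)
\le K\rho\,\|\ol{\mb x}^*\|.
\]
In particular, convergence is exact if $\ol{\mb x}^*=\mb 0$.
\end{theorem}
\begin{proof}
Constants may now depend on $\mu$. As $\delta\le\rho\le\varepsilon$,
inequality~\eqref{eq_key} holds, and we may take $c<1$ in it. Let
$R=\|\ol{\mb x}-\ol{\mb x}^*\|$, so that $g\le\gamma R$. From~\eqref{eq_bar},
strong convexity, and~\eqref{eq_key},
\begin{gather*}
\dot R\le-\alpha\mu(R-CV),\qquad V_{k+1}\le(1-c)V_k+Cb_k,\\
M_k\le C(V_k+b_k),\qquad
b_k\le C\varepsilon\max_{I_k}R+\rho\|\ol{\mb x}^*\|.
\end{gather*}
Solving the two linear inequalities in the first line gives
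\begin{align*}
\max_{[0,N]}R&\le R(0)+C\max_{[0,N]}V,\\
\max_{[0,N]}V&\le CV_0+C\varepsilon\max_{[0,N]}R+C\rho\|\ol{\mb x}^*\|.
\end{align*}
For small $\varepsilon$, it follows that $R$ and $V$ are bounded. The same linear
inequalities then give $\limsup R\le C\limsup V$ and
$\limsup V\le C\varepsilon\limsup R+C\rho\|\ol{\mb x}^*\|$. So both upper limits
are at most $C\rho\|\ol{\mb x}^*\|$. To finish, note that
$\|\mb x-\mb x^*\|+\|\mb y\|\le C(R+V/\varepsilon)$ by~\eqref{eq_bar}.
\end{proof}

The linear dependence on $\rho$ is optimal by Theorem~\ref{thm_false}(i), since
$h\sim\rho/2$. Neither extra hypothesis can be dropped. On the same two-agent
network, take $f_1(z)=\frac12z^2+\psi(z)$ and $f_2(z)=-\frac12z^2$, with $\psi$
even and $\psi''$ positive and bounded. Then $\mb x^*=\mb 0$. For $s=e^{k\rho}$
with $k\in\mathbb Z$, the point
\[
\mb x=[s;\,s+\psi'(s)],\qquad\mb y=\mb 0
\]
satisfies~\eqref{eq_init}. It is an equilibrium whenever $\psi'(s)<\delta s$,
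because both states are then quantized to $s$.

For $\psi(z)=\sqrt{1+z^2}$, this holds for every $\rho$ and all large $k$, so
strict convexity is not enough. For any given $\rho$, the choice
$\psi(z)=\delta z^2/4$ makes $f$ strongly convex and works for all $k$, so $\rho$
must be small relative to the costs. In both cases the fixed grid has equilibria
arbitrarily far from the optimizer, whereas Theorem~\ref{thm_main} applies as soon
as the grid slides.

\section{Application to SVM}
The application in~\cite{dp} is a smoothed support vector machine (SVM). Agent $i$
holds points $\boldsymbol\chi_j^i$ with labels $l_j^i=\pm1$, and its cost is
\[
f_i(\mb v,\nu)=\|\mb v\|^2+\frac{\kappa}{\beta}\sum_j
\log\big(1+e^{\beta(1-l_j^i(\mb v^\top\boldsymbol\chi_j^i-\nu))}\big),
\]
with $\kappa,\beta>0$. Writing $\mb a_j^i=[\boldsymbol\chi_j^i;-1]$, we find
\[
\nabla^2f_i=\operatorname{diag}[2I_{m-1},0]
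+\sum_js_j^i\,\mb a_j^i(\mb a_j^i)^\top,
\]
where $0<s_j^i\le\kappa\beta/4$. Suppose that both labels occur in the network.
Then the Hessians are bounded, their sum is positive definite, and $f$ is
coercive. Assumption~\ref{ass_cost} therefore holds, and by
Theorem~\ref{thm_main} all agents converge to the optimal classifier on the
sliding grid. Here $f$ is not strongly convex, since $s_j^i\to0$ as
$|\nu|\to\infty$ with $\mb v$ fixed. This example thus uses the generality of
Theorem~\ref{thm_main}.

\section{Conclusion and Future Research}
Gradient tracking with a fixed logarithmic quantizer need not converge to the
optimizer, because states in one cell cannot be told apart. With consistent
initialization, sliding the grid restores exact convergence, and the proof needs
only a sorting inequality, an average over one period, and a descent estimate. As
in~\cite{dp}, the model has continuous-time communication and infinitely many
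quantization levels. Finite bit rates and unsynchronized clocks are not treated
here.

\end{document}
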